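# Polynomial-Time Rates for Sparse Oblique Loadings in Factor Models for High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factor model becomes more parsimonious when its sparse loadings need not be orthogonal and its factors need not be independent. We determine the computational price of this freedom. Suppose the loading space has a basis with $k$ nonzero entries per column and condition number $\kappa$, and factor strengths differ by a ratio of at most $\gamma$. The number of factors is unrestricted. Exhaustive search reaches squared error $\delta$ from an effective sample size of $O(k/\delta)$. In polynomial time, the best guarantee of the form $\gamma^a\delta^{-b}$ has, as $k\to\infty$,
$$a=(1+o(1))\,\sigma,\qquad b\asymp\sigma,\qquad \sigma=\frac{\log k}{\log\{(\kappa+1)/(\kappa-1)\}}.$$
A new thresholded iteration gives the upper bounds. The lower bounds hold under the partite planted clique conjecture, and unconditionally for low-degree polynomial estimators. The bound on $b$ persists when $\kappa$ and $\gamma$ are fixed arbitrarily close to one.

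## 1 Introduction

Factor models summarize a large panel of time series by latent processes, and zeros in the loading matrix show which series each process drives. Lam, Yao and Bathia (2011) estimate the loading space from autocovariances without using sparsity. Sparse estimators usually fix an orthogonal normalization first, as in Uematsu and Yamagata (2023). Liu and Wang (2025) instead seek the sparsest basis of the whole loading space, allowing oblique columns and dependent factors. For a fixed number of factors, they show that an oracle estimator is a local minimizer of their nonconvex criterion.

The parameter saving is largest when there are many factors. The question is then whether any feasible algorithm can turn that saving into accuracy. Existing recovery results use further structure: expansion (Anandkumar et al., 2012), pure variables (Bing et al., 2020), or simple rows with a fixed number of factors (Cui et al., 2026). In sparse principal component analysis, efficient computation raises the sample size from order $k\log p$ to about $k^2$ (Berthet and Rigollet, 2013; Vu et al., 2013; Wang, Berthet and Samworth, 2016). The theory of column-sparse subspaces in Vu and Lei (2013) assumes an orthonormal basis.

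We answer the question with matching bounds. First, obliqueness costs nothing statistically. Second, a simple iteration is consistent with logarithmic dependence on the dimension, for any number of factors and any zero pattern. Third, its exponents are essentially optimal: the exponent of $\gamma$ has the right leading constant, and the exponent of $1/\delta$ is right up to a universal factor. A parametric problem therefore has a slow rate for efficient estimators, even at bounded sparsity.

Section 2 sets up the model and Section 3 describes the estimators. Section 4 states the theorems and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Model

For a matrix $X$, we write $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms. The largest absolute entry is $\|X\|_{\max}$, and the sum of absolute entries is $\|X\|_1$. Put $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\operatorname{Sym}X=(X+X^\top)/2$.

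We observe
$$x_t=Af_t+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,n,$$
where $A$ is $p\times r$ of rank $r$. The noise is serially uncorrelated and uncorrelated with the factors. Its cross-sectional covariance is unknown and need not be diagonal.

Let $P$ be the projector onto the loading space $\mathcal M(A)$. Our loss is
$$\mathcal D^2=\|\hat P-P\|_F^2/(2r).$$
For a rank-$r$ projector $\hat P$, this is the squared subspace distance used by Liu and Wang (2025).

A **$(k,\kappa)$-basis** of a subspace is a basis matrix $Q$ with at most $k$ nonzero entries per column and condition number at most $\kappa$. We scale it so that $\|Q\|_2=1$. For $\kappa>1$, define
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \sigma(k)=\frac{\log k}{\log(1/\rho)}.$$
For large $\kappa$, $\sigma(k)$ is close to $(\kappa/2)\log k$.

**Example 1.** The vectors $e_j-\rho e_{j-1}$, $2\le j\le p$, form a $(2,\kappa)$-basis of the orthogonal complement of $(\rho,\rho^2,\dots,\rho^p)^\top$. The projector has no zero entry, although its off-diagonal entries decay geometrically. Sparsity of an oblique basis thus passes to $P$ only approximately, at a speed set by $\rho$.

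## 3 Estimation

### 3.1 The standard method and exhaustive search

For a stationary process, let
$$G=\operatorname{Sym}E(x_tx_{t+1}^\top),\qquad \hat G=\frac1{n-1}\sum_{t<n}\operatorname{Sym}(x_tx_{t+1}^\top).$$
The noise does not contribute to $G$. Eigenanalysis maximizes $\langle X,\hat G\rangle$ over all rank-$r$ projectors $X$.

As a benchmark, consider the rank-$r$ projectors whose ranges have a basis of $k$-sparse vectors. Let $\mathcal N$ be a smallest $n^{-1/2}$-net of this set in Frobenius norm. The **exhaustive estimator** maximizes $\langle X,\hat G\rangle$ over $\mathcal N$.

### 3.2 Estimation with regularization

#### 3.2.1 The optimization problem

For small $\tau>0$, put $M=I+G/\tau$. The function $\langle M,Y\rangle-\log\det Y$ is minimized by $M^{-1}$, which is close to $I-P$. The minimizer solves
$$\Delta(Y):=\operatorname{Sym}(MY)-I=0.$$
We threshold an estimate of this residual and update $Y$ multiplicatively, in the spirit of the relative gradient of Cardoso and Laheld (1996). Each step is sparse, but $Y$ may become dense.

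#### 3.2.2 The algorithm

The inputs are $r$, $k$, a target error $\delta\in(0,1)$, and the constants $\theta,\gamma$ of Condition (C2) below. With $C_1$ a large universal constant, set
$$\eta=\frac\delta{20},\quad \Lambda=1+\frac\gamma\eta,\quad T=\Big\lceil\frac{2k\Lambda^3}{\eta^2}\Big\rceil,\quad n'=\Big\lfloor\frac n{2T}\Big\rfloor,\quad \lambda=\frac{C_1}{\eta\theta}\sqrt{\frac{\log(np)}{n'}}.$$

**Algorithm 1.**

1. Cut the sample into $2T$ stretches of length $n'$. Compute $\hat G_1,\dots,\hat G_T$ from alternate stretches. Set $Y_1=I$.
2. For $s=1,\dots,T$:
   - Obtain $\Theta_s$ by soft-thresholding the entries of $\hat\Delta_s=\operatorname{Sym}\{(I+\hat G_s/(\eta\theta))Y_s\}-I$ at level $\lambda$.
   - Obtain $Y_{s+1}$ from $Y_s-\Lambda^{-2}\operatorname{Sym}(\Theta_sY_s)$ by clipping its eigenvalues to $[1/\Lambda,1]$.
3. Choose $s$ minimizing $\|\Theta_s\|_F$. Return the projector onto the $r$ leading eigenvectors of $I-Y_s$.

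The algorithm needs no preliminary estimate and uses at most $n$ eigendecompositions.

## 4 Theoretical properties

We use three conditions.

**(C1)** The process $\{x_t\}$ is stationary, centered and Gaussian. The covariance matrix of every finite stretch has spectral norm at most $3$. The absolute regularity coefficients satisfy $\beta(t)\le pe^{-c_0t}$ for a fixed $c_0>0$.

**(C2)** $G$ has rank $r$, and its nonzero eigenvalues lie in $[\theta,\gamma\theta]$ for some $\theta>0$.

**(C3)** $\mathcal M(A)$ has a $(k,\kappa)$-basis.

The number $3$ fixes the scale, so $\theta\le3$ measures the weakest factor against the largest variation in the data. Condition (C2) requires every nonzero combination of factors to have positive lag-one autocorrelation. It allows the factors to be correlated with each other.

Constants $c,C$ are universal, except that those in upper bounds may depend on $c_0$. The **effective sample size** is
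$$n_*=n\theta^2/\log(np).$$

**Theorem 1.** *Under (C1)–(C3), the exhaustive estimator satisfies $E\mathcal D^2\le Ck/n_*$ for all $r$, $\kappa$ and $\gamma$.*

Up to the logarithm, this is the order of the lower bound of Vu and Lei (2013, Theorem 3.5) for orthonormal bases and independent observations.

Fix $k$ and $\kappa$. An estimator **attains** a pair $a,b\ge0$ if, for some $K=K(k,\kappa)$, it satisfies $E\mathcal D^2\le\delta$ under (C1)–(C3) whenever
$$n_*\ge K\gamma^a\delta^{-b}.$$
The estimator may use $r,\theta,\gamma$ and $\delta$. Theorem 1 says that exhaustive search attains $(0,1)$.

**Theorem 2.** *Assume (C1)–(C3), and let $\ell=\lceil\log(40\sqrt\gamma/\delta)/\log(1/\rho)\rceil$. If*
$$n_*\ge Ck\gamma^3\delta^{-9}(8k)^{2\ell},$$
*then Algorithm 1 satisfies $E\mathcal D^2\le\delta$. In particular, it attains*
$$a=\sigma(8k)+3,\qquad b=2\sigma(8k)+9.$$

The converse uses a weak form of the partite planted clique conjecture of Brennan and Bresler (2020). Consider $N$ known parts of $B$ vertices each. Under the null, edges are independent fair coins. Under the alternative, one uniformly chosen vertex from each part is joined into a clique.

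**(PC)** For some integer $c_1\ge2$ and $B=N^{c_1}$, the sum of the two error probabilities of every randomized polynomial-time test is at least $1-o(1)$.

As is customary for Gaussian reductions, algorithms may use real arithmetic and sample Gaussian variables. The degree of the running time may depend on $k$ and $\kappa$.

**Theorem 3.** *Assume (PC), and suppose $k$ and $\sigma(k)$ exceed a universal constant. Every pair attained in polynomial time satisfies*
$$a\ge\sigma(k/4)-2,\qquad b\ge c\,\sigma(k).$$
*The second bound holds even if the guarantee is required only at one fixed $\gamma>1$.*

**Theorem 4.** *Without assuming (PC), the conclusions of Theorem 3 hold for matrix-valued estimators $\hat P$ whose entries are polynomials of degree $p^{o(1)}$ in the data. They hold already for $\theta=1/(2\gamma)$.*

Under (PC), Theorems 2 and 3 give the optimal exponents for each $\kappa>1$:
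$$a^*=(1+o(1))\,\sigma(k)\quad(k\to\infty),\qquad b^*\asymp\sigma(k).$$
For fixed $k,\kappa,\gamma$ in the range of Theorem 3, the best polynomial-time rate is therefore $n_*^{-\Theta(1/\sigma(k))}$. Exhaustive search has rate $n_*^{-1}$.

**Remark 1.** The slow rate requires both relaxations made by Liu and Wang (2025). If $\kappa=1$, then $P=QQ^\top$ has at most $rk^2$ nonzero entries, and the argument of Vu et al. (2013) gives $\mathcal D^2=O_p(k^2/n_*)$. If the factors attached to $Q$ are independent, then $G$ has at most $rk^2$ nonzero entries, and thresholding $\hat G$ gives the same rate.

**Remark 2.** The lower bounds also apply to estimating $Q$. If $\hat P$ projects onto the range of $\hat Q$, then $\mathcal D^2\le\kappa^2\|\hat Q-Q\|_F^2/r$.

**Remark 3.** The hard models have $r\to\infty$, so they do not conflict with results for fixed $r$. Those of Theorem 3 have $r\le n^{1/4}$, $p=n^2$ and $\theta\to0$. Theorem 4 covers constant signal strength.

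## 5 Conclusion

Oblique sparse loadings with dependent factors can be estimated at the parametric rate. For efficient estimators, the single quantity $\sigma(k)$ governs both the effect of unequal factor strengths and the rate of convergence. We have not determined the leading constant of $b^*$. Whether the ordinary planted clique conjecture can replace (PC) also remains open.

# Supplementary Material

## A Proof of Theorems

### A.1 Proof of Theorem 1

We may assume $k\le p$. Choose $k$ allowed positions in each column, which can be done in at most $p^{rk}$ ways. The entries of $Q(Q^\top Q)^{-1}Q^\top$ are ratios $u_{ij}/\det(Q^\top Q)$ of polynomials of degree $2r$ in $rk$ variables.

Let $g$ range over a grid of mesh $1/(p\sqrt n)$ in $[-1,1]$. If two bases give the same signs to all polynomials $u_{ij}-g\det(Q^\top Q)$, their projectors are within $n^{-1/2}$. Result 2 therefore gives $\log|\mathcal N|\le Crk\log(np)$.

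For every rank-$r$ projector $X$,
$$\tfrac\theta2\|X-P\|_F^2\le\langle P-X,G\rangle\le\tfrac32\|X-P\|_F^2.$$
Take $P_0\in\mathcal N$ within $n^{-1/2}$ of $P$. Put $u=\log(np|\mathcal N|)$ and $e=\|\hat P-P\|_F$. Optimality gives $\langle P_0-\hat P,G\rangle\le\langle\hat P-P_0,\hat G-G\rangle$. By Result 1 and a union bound, with probability at least $1-2/(np)$,
$$\tfrac\theta2e^2\le\tfrac3{2n}+C(e+n^{-1/2})\sqrt{u/n}+Cu/n.$$
Since $\theta\le3$, this yields $e^2\le Cu/(n\theta^2)$. On the remaining event, use $\mathcal D^2\le1$. ∎

### A.2 Proof of Theorem 2

Put $M=I+G/(\eta\theta)$, so that $I\preceq M\preceq\Lambda I$. Write $\Delta_s=\Delta(Y_s)$. The sample size condition gives $n'\ge C\log(np)$ and $4\lambda(8k)^\ell\le\eta$.

**Step 1: the noise.** By Result 3, the stretches may be treated as independent at a total variation cost of $Tpe^{-c_0n'}$. Then $Y_s$ is independent of $\hat G_s$. Each entry of $\operatorname{Sym}\{(\hat G_s-G)Y_s\}$ has the form $\langle X,\hat G_s-G\rangle$ with $\|X\|_F\le1$. By Result 1, outside an event of total probability at most $3/n\le2\eta$,
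$$\|\hat\Delta_s-\Delta_s\|_{\max}\le\lambda\quad\text{for all }s.$$
We work on this event. Soft-thresholding then gives
$$\langle\Theta_s,\Delta_s\rangle\ge\|\Theta_s\|_F^2,\qquad \|\Theta_s-\Delta_s\|_{\max}\le2\lambda,\tag{1}$$
and $\Theta_s$ vanishes wherever $\Delta_s$ does.

Let $J$ be the coordinate projector onto the nonzero rows of $Q$. Then $J\succeq P$ and $\operatorname{tr}J\le rk$. By induction, $I-Y_s=J(I-Y_s)J$ for every $s$.

**Step 2: descent.** Let $\psi$ equal $-\log$ on $[1/\Lambda,1]$, extended by its tangent lines outside this interval. Put
$$\Phi(Y)=\langle M,Y\rangle+\operatorname{tr}\psi(Y).$$
Since $\psi'$ is $\Lambda^2$-Lipschitz, so is $\nabla\Phi$ in Frobenius norm.

If $Y=\sum y_iv_iv_i^\top$, then $\Phi(Y)=\sum\{y_iv_i^\top Mv_i+\psi(y_i)\}$. Each summand is nonincreasing in $y_i$ below $1/\Lambda$ and nondecreasing above $1$. Hence clipping does not increase $\Phi$.

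At $Y_s$ the gradient is $M-Y_s^{-1}$, and $\langle M-Y_s^{-1},\operatorname{Sym}(\Theta_sY_s)\rangle=\langle\Delta_s,\Theta_s\rangle$. By (1),
$$\Phi(Y_{s+1})\le\Phi(Y_s)-\|\Theta_s\|_F^2/(2\Lambda^2).$$
Also $\Phi(Y_s)\ge p$ and $\Phi(I)\le p+r\Lambda$. The selected index therefore has $\|\Theta_s\|_F^2\le2r\Lambda^3/T\le\eta^2r/k$.

Drop the index $s$. By (1),
$$|\langle S,\Delta\rangle|\le2\eta r\quad\text{if }\|S\|_F^2\le rk\text{ and }\|S\|_1\le2r(8k)^\ell.\tag{2}$$

**Step 3: two test matrices.** Take $R$ from Lemma 1 and put $R_0=PR(QQ^\top)P$. Our choice of $\ell$ gives $\sqrt\gamma\|R_0\|_2\le\eta$. The matrices $J$ and
$$S=J-\{I-R(QQ^\top)\}=J-P+R_0$$
both meet the conditions in (2). Define the nonnegative numbers
$$u=\operatorname{tr}\{(J-P)(I-Y)\},\qquad v=\operatorname{tr}(PMY).$$
Then
$$\langle J,\Delta\rangle=v-r-u,\qquad \langle S,\Delta\rangle=\operatorname{tr}(R_0MY)-\operatorname{tr}R_0-u.$$
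On the loading space, $M$ has condition number at most $\gamma$. Therefore
$$|\operatorname{tr}(R_0MY)|\le\|M^{-1/2}R_0M^{1/2}\|_2\operatorname{tr}(PM^{1/2}YM^{1/2}P)\le\eta v.$$
It follows that $u\le3\eta r+\eta v$ and $v\le r+u+2\eta r$. These inequalities give $u\le6\eta r$ and $v\le3r$.

Since $PM\succeq P/\eta$, we get $\operatorname{tr}(PY)\le3\eta r$. Since $0\preceq I-Y\preceq I$,
$$\|I-Y-P\|_F^2\le u+\operatorname{tr}(PY)\le9\eta r.$$
The output is a rank-$r$ projector nearest to $I-Y$, so $\mathcal D^2\le18\eta$. Adding the failure probability gives $E\mathcal D^2\le\delta$. ∎

### A.3 Hard models for Theorems 3 and 4

**Definition.** A symmetric $N\times N$ matrix $H$, with kernel projector $\Pi$, is a **$(\gamma,\mu,\zeta)$-block** if:

1. its range has a $(k,\kappa)$-basis;
2. its nonzero eigenvalues and its diagonal entries lie in $[1,\gamma]$;
3. its off-diagonal entries are at most $\mu$ in absolute value;
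4. at least $\zeta N$ indices $i$, called *marked*, have $\Pi_{ii}\ge\zeta$ and have $|\Pi_{ij}|\ge\zeta$ for at least $\log^2N$ indices $j$.

Take $N$ parts of $2B-1$ coordinates each, giving $p_0=N(2B-1)$ coordinates in total. A *transversal* contains one coordinate from each part. Choose $B$ disjoint transversals uniformly at random.

Let $H^*$ consist of a copy of $H$ on each transversal and the diagonal entry $H_{ii}$ on each unused coordinate of part $i$. All its other entries are zero. For $\vartheta\le1/\gamma$, define
$$x_t=(\vartheta H^*)^{1/2}(\xi_t+\xi_{t-1})/\sqrt2+\varepsilon_t,\tag{3}$$
where all $\xi_t,\varepsilon_t$ are independent standard Gaussian vectors.

The sample has covariance $I+\vartheta\,\mathcal T\otimes H^*$, where $\mathcal T$ is tridiagonal with entries $(\frac12,1,\frac12)$. For large $N$, Conditions (C1)–(C3) hold with $\theta=\vartheta/2$. The rank $r$ does not depend on the transversals.

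Consider blocks computable in time $N^{O(1)}$, with $N\to\infty$, $\gamma\le N^{O(1)}$ and $\log(1/\mu)\asymp\log N$. Sections A.4 and A.5 prove the following statement for their respective classes of estimators.

> **(∗)** There are choices of $n,p,\vartheta$ with $n_*=\mu^{-2}N^{-o(1)}$ for which no estimator in the class has $E\mathcal D^2\le\zeta^3/128$ on all models (3) for all large $N$.

Given (∗), the theorems follow by taking $\delta=\zeta^3/128$.

- Suppose $a<\sigma(k/4)-2$. For the blocks of Lemma 2, $\mu^{-2}/(\gamma^a\delta^{-b})$ grows exponentially in $\ell$, while $\log N\asymp\ell$. Attaining $(a,b)$ would contradict (∗).
- The blocks of Lemma 3 work for any fixed $\gamma>1$. They have $\mu^{-2}\ge2^{c\sigma(k)h}$, $\delta\ge2^{-Ch}$ and $\log N\asymp h$. The same contradiction arises if $b<c\sigma(k)/C$.

### A.4 Proof of Theorem 3

We turn an estimator violating (∗) into a test violating (PC). Step 1 uses the rejection kernels of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). The passage through Wishart matrices in Step 2 follows an idea of Brennan and Bresler (2019).

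**Step 1: from a graph to a Gaussian matrix.** Let $\varphi$ be the standard normal density. For $|m|\le1/\log N$, put
$$g_m(y)=(e^{my-m^2/2}-1)\,1\{|y-m/2|\le\tfrac12\log N\}.$$
Then $|g_m|\le1$, and $\int\varphi g_m=0$ by symmetry about $m/2$. Map a present edge to a draw from $\varphi(1+g_m)$ and an absent edge to a draw from $\varphi(1-g_m)$, using rejection sampling. A fair coin becomes $N(0,1)$. A planted edge becomes $N(m,1)$ up to total variation $e^{-c\log^2N}$.

Set $\nu=1/(\mu\log N)$, and apply this map between parts $i\ne j$ with $m=\nu H_{ij}$. Add $B-1$ new transversals carrying copies of $H$. Every remaining entry, including the diagonal, has a known target mean and is generated directly. Finally, permute each part uniformly.

Under the alternative, conditionally on the clique and the permutations, the result is within $o(1)$ in total variation of
$$Z=\nu H^*+W.$$
Here $W$ is a GOE matrix: it is symmetric Gaussian, with variance $1$ off the diagonal and $2$ on it. The clique is one of the $B$ transversals. Given their unordered collection, it is uniform among them.

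**Step 2: from the matrix to a time series.** Put
$$L=\lceil p_0\nu\gamma\rceil,\qquad n_1=(Lp_0)^4,\qquad n=Ln_1,\qquad \vartheta=\nu/(2\sqrt n).$$
After diagonalizing $\mathcal T$, a sample from (3) consists of independent $N(0,I+t_i\vartheta H^*)$ vectors, where $t_i=1+\cos\{\pi i/(n+1)\}$.

Divide the indices into $L$ consecutive groups of size $n_1$. In group $j$, replace every $t_i$ by one of them, denoted $\bar t_j$. The resulting Kullback–Leibler divergence is at most $Cn\vartheta^2\gamma^2p_0/L^2=o(1)$. Write $\Sigma_j=I+\bar t_j\vartheta H^*$.

Let $w_j=\sqrt{n_1}\,\bar t_j\vartheta/\nu$, so that $\|w\|_2\le1$. To the matrices $w_jZ$, add symmetric Gaussian noise whose covariance across $j$ is $I-ww^\top$ in each entry, doubled on the diagonal. This produces
$$Z_j=\sqrt{n_1}(\Sigma_j-I)+W_j$$
with independent GOE matrices $W_j$. Set $S_j=n_1I+\sqrt{n_1}Z_j$.

Apply Result 4 in dimension $Lp_0$ and retain the diagonal blocks. It shows that independent Wishart$(n_1,\Sigma_j)$ matrices are jointly within $o(1)$ of
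$$n_1\Sigma_j+\sqrt{n_1}\,\Sigma_j^{1/2}W_j\Sigma_j^{1/2},\qquad j\le L.$$
In an eigenbasis of $\Sigma_j$, conjugation multiplies each variance of $W_j$ by $1+O(\vartheta\gamma)$. Removing the conjugations costs divergence $O(Lp_0^2\vartheta^2\gamma^2)=o(1)$. Thus the $S_j$ are jointly within $o(1)$ of these Wishart matrices.

If some $S_j$ is not positive semidefinite, accept the null. Otherwise form $S_j^{1/2}O_j$, where the $O_j$ are independent uniform $p_0\times n_1$ matrices with orthonormal rows. For an exact Wishart matrix, the columns are independent $N(0,\Sigma_j)$ vectors. Undo the transformation in time, and append pure noise series until $p=n^2$.

The result is within $o(1)$ of a sample from (3), padded with noise. Moreover, $n\theta^2=\nu^2/16$ and $n\le N^{O(1)}$, as (∗) requires.

**Step 3: from the estimate to a clique.** Reject the null if, for some $j$, the set
$$\{j':|(I-\hat P)_{jj'}|\ge\zeta/2\}$$
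consists of at least $\log^2N$ input vertices forming a clique. Under the null, a clique this large exists with probability $o(1)$.

Under the alternative, we may suppose that the data follow (3) exactly. By Markov's inequality, $\mathcal D^2\le\zeta^3/32$ with probability at least $1/2$. Call a row of $\hat P-P$ *bad* if its norm is at least $\zeta/2$. Since $r\le2BN$, on this event there are at most $BN\zeta/2$ bad rows.

At least half of the transversals therefore contain a marked row that is not bad. For such a row, the displayed set lies inside its transversal and has at least $\log^2N$ elements.

The data depend only on the unordered collection of transversals. Hence the test rejects with probability at least $1/4-o(1)$, contradicting (PC). ∎

### A.5 Proof of Theorem 4

The argument uses the coordinate-degree form of the low-degree method (Hopkins, 2018). Take $B=N^2$, $p=p_0$ and $\vartheta=1/\gamma$. Let $d=N^{o(1)}$, $d\ge1$, bound the degree, and put $n=\lfloor(4d\mu\vartheta)^{-2}\rfloor$.

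Fix a coordinate $j$ in a marked part $i$, and let $f=1-\hat P_{jj}$. Its target is $\Pi_{ii}\ge\zeta$ if a transversal covers $j$, and zero otherwise. Both events have probability at least $1/3$. Denote the corresponding conditional expectations by $E_1$ and $E_0$.

Both conditional laws arise by first drawing $B-1$ transversals that avoid $j$. The last transversal $S$ is then drawn to contain $j$, or to avoid it. Condition on the first $B-1$ transversals and their series.

Let $\mathbb Q$ make the remaining $NB$ series independent, with their marginal laws. These marginals do not depend on $S$. Write $f=\sum_{|U|\le d}f_U$ for the orthogonal Hoeffding decomposition under $\mathbb Q$, indexed by sets of series. Let $\|\cdot\|$ be the $L^2(\mathbb Q)$ norm.

For $V\subset S$ with $|V|\le d$, let $L_V$ be the likelihood ratio of the series in $V$ relative to $\mathbb Q$. Their whitened covariance perturbation $\Xi$ has $\|\Xi\|_F\le2\sqrt n\,\vartheta\mu d\le1/2$. Hence
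$$\|L_V\|^2=\det(I-\Xi^2)^{-1/2}\le2.\tag{4}$$

**The case $j\in S$.** Given $S$, the mean of $f_U$ is zero unless $U\subset S$. In that case it is at most $\sqrt2\|f_U\|$ in absolute value. Cauchy–Schwarz gives, for large $N$,
$$|E_1f|^2\le2\|f\|^2\sum_U\Pr(U\subset S)^2\le4(1+1/B)^N\|f\|^2\le9\|f\|^2.$$

**The case $j\notin S$.** Let $F_S$ be the conditional mean of $f$ given $S$ and the series outside $S$. Group its terms by $V=U\cap S$. By (4), the group for $V$ has norm at most $(2\sum_{U\cap S=V}\|f_U\|^2)^{1/2}$. Since $\sum_{V\subset S}N^{-|V|}\le e$, weighted Cauchy–Schwarz gives
$$\Big\|F_S-\sum_{U\cap S=\emptyset}f_U\Big\|^2\le2e\sum_{U\cap S\ne\emptyset}N^{|U\cap S|}\|f_U\|^2.$$
For every $|U|\le d$,
$$E_S\big[N^{|U\cap S|};\,U\cap S\ne\emptyset\big]\le\{1+N/(B-1)\}^d-1=o(1).$$
The same bound controls the omitted terms of $f$. Therefore $E_S\|F_S-f\|^2=o(1)\|f\|^2$. By Jensen's inequality,
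$$E_0f^2\ge E_S\|F_S\|^2\ge(1-o(1))\|f\|^2.$$

Combining the two cases and removing the conditioning yields $|E_1f|\le4(E_0f^2)^{1/2}$. Thus
$$\zeta^2\le\Pi_{ii}^2\le17\{E_1(f-\Pi_{ii})^2+E_0f^2\}.$$
The mean squared error at $(j,j)$ is at least $\zeta^2/51$. There are at least $\zeta p$ such coordinates, and $r\le p$. Hence $E\mathcal D^2\ge\zeta^3/102$ on average over the transversals, which proves (∗). ∎

## B Proof of Lemmas

### B.1 Polynomial approximation

This lemma adapts the Chebyshev argument of Demko, Moss and Smith (1984).

**Lemma 1.** *For a $(k,\kappa)$-basis $Q$ and $\ell\ge1$, there is a polynomial $R$ with $R(0)=1$, $|R|\le2\rho^\ell$ on $[\kappa^{-2},1]$, and $\|I-R(QQ^\top)\|_1\le r(8k)^\ell$.*

*Proof.* Let $|Q|$ denote the entrywise absolute value. Every row and column of $Q$ has norm at most one. Cauchy–Schwarz gives $\||Q|\|_2^2\le k$ and $\||Q|^\top\mathbf 1\|_2^2\le rk$. Hence, for $j\ge1$,
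$$\|(QQ^\top)^j\|_1\le\mathbf 1^\top(|Q||Q|^\top)^j\mathbf 1\le rk^j.$$

Let $y(x)=(1+\kappa^{-2}-2x)/(1-\kappa^{-2})$ and $R(x)=T_\ell(y(x))/T_\ell(y(0))$, where $T_\ell$ is the Chebyshev polynomial. Since $y(0)=(\rho+\rho^{-1})/2$, the denominator is at least $\rho^{-\ell}/2$. This gives the uniform bound.

All roots of $R$ lie in $(0,1]$, and its leading coefficient has absolute value at most $\{4\rho/(1-\kappa^{-2})\}^\ell\le4^\ell$. Its coefficients $c_j$ therefore satisfy
$$\sum_j|c_j|k^j=R(-k)\le4^\ell(k+1)^\ell\le(8k)^\ell.\qquad∎$$

### B.2 A block built on a path

Both blocks use the following **lifting**, which resembles the history-state construction of Kitaev, Shen and Vyalyi (2002).

Let $z$ be a vector indexed by *sites*. Let $Q_0$ be a basis matrix of $z^\perp$, and let $H_0$ be positive semidefinite with kernel spanned by $z$. Attach symmetric orthogonal matrices $U_i$ to the sites and $U'_c$ to the columns of $Q_0$, all of the same order. Define block matrices
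$$Q=\big((Q_0)_{ic}U_iU'_c\big),\qquad H=\big((H_0)_{ij}U_iU_j\big).$$
These are orthogonal transforms of $Q_0\otimes I$ and $H_0\otimes I$. Thus $Q$ is a basis of the range of $H$. The singular values, the eigenvalues and the diagonal entries of $H_0$ are preserved. The kernel projector has blocks $z_iz_jU_iU_j/\|z\|_2^2$.

**Lemma 2.** *Fix $k\ge4$ and $\kappa>1$. For large $\ell$ there is an explicit block with*
$$\log N\asymp\ell,\qquad\gamma\asymp\rho^{-2\ell},\qquad\mu=\gamma(k/4)^{-\ell},\qquad\zeta=\ell^{-O(1)}.$$
*The implied constants depend on $k$ and $\kappa$.*

*Proof.* The sites are $-\ell,\dots,\ell$. Put $z_0=1$ and $z_j=\rho^{|j|}/\sqrt2$ for $j\ne0$. For each $j\ne0$, let $j'$ be its neighbor nearer zero, and give $Q_0$ the column $e_j-(z_j/z_{j'})e_{j'}$. Then $Q_0$ is an isometry minus $\rho$ times a contraction. Its condition number is at most $(1+\rho)/(1-\rho)=\kappa$.

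Writing $y_j=z_jt_j$, define
$$y^\top H_0y=2\|z\|_2^2\Big\{\sum_{j\ge0}z_j^2(t_j-t_{-\ell})^2+\sum_{j<0}z_j^2(t_j-t_\ell)^2+(t_\ell-t_{-\ell})^2\Big\}.$$
This form vanishes at $z$ and is at least $\|y-t_{-\ell}z\|_2^2$. Since $\|z\|_2^2\le1/(1-\rho^2)$, it is at most $O(\rho^{-2\ell})\|y\|_2^2$. Its diagonal entries are at least one, and it couples only sites at distance at least $\ell$.

Let $K$ be the largest power of two not exceeding $k/2$, and let $W$ be the normalized Walsh–Hadamard matrix of order $K$. For $t\in\frac12\mathbb Z\cap[-\ell,\ell]$, put
$$U_t=W^{\otimes2(\ell+t)}\otimes I_K^{\otimes2(\ell-t)}.$$
Each row and column of $U_tU_{t'}$ has $K^{2|t-t'|}$ nonzero entries, all of magnitude $K^{-|t-t'|}$.

Lift with $U_j$ at site $j$ and $U_{(j+j')/2}$ at column $j$. Each column of $Q$ has $2K\le k$ nonzero entries. The off-diagonal entries of $H$ are at most $\gamma K^{-\ell}\le\mu$.

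Mark the rows over site $0$. For $j=\lceil2\log_2\ell\rceil$, each row of block $(0,j)$ of $\Pi$ has at least $\ell^4$ entries of magnitude $z_jK^{-j}/\|z\|_2^2=\ell^{-O(1)}$. ∎

### B.3 A block built on expanders

The path needs a large $\gamma$ because its kernel vector is concentrated near one site. We now spread that vector over sites with distant labels, and use expansion to keep the basis well conditioned.

**Lemma 3.** *Suppose $k$ and $\sigma(k)$ exceed a universal constant, and fix $\gamma>1$. For infinitely many $h$ there is an explicit $(\gamma,\mu,\zeta)$-block with*
$$\log N\asymp_{k,\kappa}h,\qquad\mu=2^{-c\sigma(k)h},\qquad\zeta=2^{-Ch}.$$

*Proof.* Take $\Omega$, $J$, $\phi$ and $\mathbb F=\mathbb F_q$ from Lemma C.1. Let $s,m\ge1$ be integers chosen in Step 5, and put $w=s+2$.

**Step 1: sites and labels.** For $0\le t\le J+h$, let $\Omega_t$ have $2^{\min(t,J)}$ elements, with $\Omega_t=\Omega$ for $t\ge J$. Join $\Omega_{t-1}$ to $\Omega_t$ by a biregular multigraph $\mathcal E_t$ of bounded degree and normalized second singular value at most $1/4$:

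- For $t>J$, use the bipartite double of the graph in Lemma C.1.
- For $t\le J$, use the bipartite double of the graph on $2^t$ vertices in Result 5, and merge its left vertices in pairs.

Put $\phi_t=0$ for $t\le J$. For $t>J$, obtain $\phi_t(\omega)$ by keeping the first $t-J$ rows of $\phi(\omega)$ and setting the others to zero.

Arrange the sites in levels $0,\dots,w(J+h)$, and label each by an $s$-tuple of matrices. Level $wt$ is $\Omega_t$, and every component of the label of $\omega$ is $\phi_t(\omega)$. Between levels $w(t-1)$ and $wt$, place copies $0,\dots,s$ of the edge set $\mathcal E_t$. In copy $i$, the label of the edge $(\omega,\omega')$ has its first $i$ components equal to $\phi_t(\omega')$ and the rest equal to $\phi_{t-1}(\omega)$.

Link $\omega$, the successive copies of this edge, and $\omega'$ in a path. Let $\operatorname{dist}(i,j)$ be the sum of the ranks of the $s$ label differences. Linked sites have distance at most $2$.

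**Step 2: the basis.** Let $A_j$ be the normalized biadjacency matrix from level $j-1$ to level $j$. Let $u_j$ be the unit constant vector on level $j$. Each $A_j$ is a contraction, with $A_ju_{j-1}=u_j$ and $A_j^\top u_j=u_{j-1}$. The product over a full period from $\Omega_{t-1}$ to $\Omega_t$ has norm at most $1/4$ on vectors orthogonal to the constants.

Define
$$Q_0^\top y=(y_j-2^{1/w}A_jy_{j-1})_{j\ge1}.$$
Then $\|Q_0\|_2\le3$. The kernel of $Q_0^\top$ is spanned by a unit vector $z$ whose component on level $j$ is proportional to $2^{j/w}u_j$.

To solve $Q_0^\top y=v$, split $v$ on each level into its constant part and the remainder. Solve the constant part backward from a zero last level, where propagation over $t$ levels has norm $2^{-t/w}$. Solve the remainder forward from a zero first level. Any $t$ steps contain at least $t/w-2$ full periods, so this propagation has norm at most
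$$2^{t/w}4^{2-t/w}=16\cdot2^{-t/w}.$$
By Young's convolution inequality, $Q_0^\top$ has a right inverse of norm at most $16/(1-2^{-1/w})\le32w$. Thus $Q_0$ has condition number at most $96w$.

**Step 3: the matrix $H_0$.** Call two sites *far* if their distance is at least $sh/4$, and *near* otherwise. Levels before the last $\lfloor h/4\rfloor$ periods carry at most $4^{-\lfloor h/4\rfloor}$ of the mass $\sum z_j^2$.

On any later level, each label component of a uniform site differs from $\phi(\omega)$, for a uniform $\omega$, by rank at most $h/4$. Lemma C.1 and a union bound give, for every site $i$,
$$\sum_{j\text{ near }i}z_j^2\le\alpha:=4^{-\lfloor h/4\rfloor}+s2^{-h}.$$
Define
$$y^\top H_0y=\frac1{1-2\alpha}\sum_{\{i,j\}\text{ far}}(z_jy_i-z_iy_j)^2.$$
The sum over all pairs equals $\|y\|_2^2-\langle y,z\rangle^2$, and the near pairs contribute at most $2\alpha\|y\|_2^2$. Hence $z$ spans the kernel of $H_0$. The nonzero eigenvalues and the diagonal entries lie in $[1,1/(1-2\alpha)]$, which is inside $[1,\gamma]$ for large $h$. Off-diagonal entries are at most one in absolute value and vanish on near pairs.

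**Step 4: lifting.** Let $\chi$ be a nontrivial additive character of $\mathbb F$, so that it takes the values $\pm1$. Let $W$ be the normalized character table of $\mathbb F^h\times\mathbb F^h$. For $x\in\mathbb F^{h\times h}$, put
$$V_x=W\operatorname{diag}\{\chi(u^\top xv)\}_{u,v}\,W.$$
These matrices are symmetric and orthogonal, and $V_xV_y=V_{x-y}$. An entry of $V_x$ has the form $q^{-h}\sum_{v:\,xv=f}\chi(g^\top v)$, where $(f,g)$ is the sum of its row and column indices. Each row and column therefore has $q^{2\operatorname{rank}x}$ nonzero entries, all of magnitude $q^{-\operatorname{rank}x}$.

To a site labeled $(x_1,\dots,x_s)$, attach $\bigotimes_iV_{x_i}^{\otimes m}$. The columns of $Q_0$ are indexed by the sites outside level zero, and receive the same matrices. The lift $Q_1$ has at most $k_1=Cq^{4m}$ nonzero entries in every row and column. The off-diagonal entries of $H$ are at most $q^{-msh/4}$.

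Mark the rows over level $wJ$, where all labels are zero. Each such row of $\Pi$ has $2^J$ equal entries, including its diagonal entry, of size at least
$$2^{-J}4^{-h}/\{w(J+h)+1\}.$$
These rows form a fraction at least $c/\{w(J+h)\}$ of all rows. For large $h$, the fourth block property thus holds with $\zeta=2^{-Ch}$.

**Step 5: the parameters.** It remains to obtain a $(k,\kappa)$-basis with $ms\ge c\sigma(k)$.

If $\kappa\ge288$, take $w=\lfloor\kappa/96\rfloor$ and the largest $m$ with $k_1\le k$. Then $Q_1$ is a $(k,\kappa)$-basis. Since $\log(1/\rho)\ge2/\kappa$, we have $ms\ge c\kappa\log k\ge c\sigma(k)$.

If $\kappa<288$, take $w=3$ and scale $Q_1$ to norm one. Let $\pi_t$ be the degree-$t$ Taylor polynomial of $x^{-1/2}$ at $1$. The series converges geometrically on $[288^{-2},1]$, and $\log(1/\rho)\ge1/144$. So for some $t$ with $2t+2\le C\log(1/\rho)$, we have $\sqrt x\,\pi_t(x)\in[1-\rho,1]$ on that interval.

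The matrix $Q_1\pi_t(Q_1^\top Q_1)$ has the same range as $Q_1$, and its condition number is at most $1/(1-\rho)\le\kappa$. It has at most $k_1^{2t+2}$ nonzero entries per column. The largest $m$ with $k_1^{2t+2}\le k$ satisfies $m\ge c\sigma(k)$.

In both cases, the hypotheses ensure $m\ge1$. ∎

## C A Technical Lemma and its proof

The next construction combines rank-one matrices from algebraic curves, as used by Chudnovsky and Chudnovsky (1988), with the zig-zag product of Reingold, Vadhan and Wigderson (2002).

**Lemma C.1.** *Let $q=2^{16}$ and $\mathbb F=\mathbb F_q$. For infinitely many $h$ there are an explicit regular multigraph of bounded degree on a set $\Omega$, with $|\Omega|=2^J$ and $h\le J\le Ch$, and a map $\phi:\Omega\to\mathbb F^{h\times h}$ such that:*

1. *the normalized second singular value is at most $1/4$;*
2. *labels of adjacent vertices differ by rank at most one;*
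3. *for every matrix $y$, at most a fraction $2^{-h}$ of the vertices satisfy $\operatorname{rank}\{\phi(\omega)-y\}<h/2$.*

*Proof.* Take a curve of large genus $g$ from Result 6. Fix one rational point and $\nu$ others, where $\nu$ is a power of two in $[64g,128g)$. Consider the functions whose only pole is at the fixed point, with order at most $\nu/32$. By Riemann–Roch, they form a space of dimension $h>\nu/64$.

Evaluating a basis at the other points gives vectors $v_1,\dots,v_\nu\in\mathbb F^h$. They span $\mathbb F^h$, because a nonzero function in the space has at most $\nu/32$ zeros. Choose the basis so that the $v_i$ include the coordinate vectors.

Let $X$ be the span of the matrices $v_iv_i^\top$. It contains all diagonal matrices, and $q^h\le|X|\le q^\nu$. Consider its Cayley graph with generators $cv_iv_i^\top$, indexed by $(c,i)\in\mathbb F\times[\nu]$.

A nontrivial character of $X$ is $x\mapsto\chi(\langle F,x\rangle)$ for some matrix $F$. Its eigenvalue is the fraction of indices $i$ with $v_i^\top Fv_i=0$. These numbers are the values of a nonzero function with pole order at most $\nu/16$. The eigenvalue is therefore at most $1/16$.

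Put $\Omega=X\times\mathbb F\times[\nu]$ and $\phi(x,c,i)=x$. Let $E$ apply the expander of Result 5 to $(c,i)$, and let $\bar E$ average over $(c,i)$. Let $\mathcal R$ be the involution $(x,c,i)\mapsto(x+cv_iv_i^\top,c,i)$. Our graph has transition matrix $E\mathcal RE$.

This matrix is within $1/8$ in norm of $\bar E\mathcal R\bar E$, whose nontrivial eigenvalues are zero or those of the Cayley graph. This proves the first claim. Each step adds one generator to $x$, which proves the second.

For the third claim, add an independent uniform diagonal matrix to a uniform $x\in X$. This leaves the law of $x$ unchanged. Reveal the added entries one at a time, maintaining a nonsingular principal submatrix of $x-y$. The determinant obtained by adjoining the next index is a nonconstant affine function of the new entry, so it vanishes with probability $1/q$. More than $h/2$ failures have probability at most $2^hq^{-h/2}\le2^{-h}$. ∎

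## D Existing Results

**Result 1** (Hanson–Wright; Rudelson and Vershynin, 2013). Under (C1), for fixed symmetric $X$ and $u>0$, with probability at least $1-2e^{-u}$,
$$|\langle X,\hat G-G\rangle|\le C\big(\|X\|_F\sqrt{u/n}+\|X\|_2\,u/n\big).$$
This is the inequality for the quadratic form with matrix $(\mathcal T-I)\otimes X/(n-1)$.

**Result 2** (Warren's bound; Goldberg and Jerrum, 1995). A family of $s\ge m$ polynomials of degree at most $d$ in $m$ real variables has at most $(8eds/m)^m$ sign patterns in $\{-,0,+\}^s$.

**Result 3** (Yu, 1994). The joint law of $T$ stretches separated by gaps of length $t$ is within $(T-1)\beta(t)$, in total variation, of the product of their marginal laws.

**Result 4** (Jiang and Li, 2015; Bubeck et al., 2016). If $d^3/n\to0$, the total variation distance between Wishart$(n,I_d)$ and $nI_d+\sqrt n\,W$, with $W$ a GOE matrix, tends to zero.

**Result 5** (Hoory, Linial and Wigderson, 2006). For every $t$ there is an explicit regular multigraph on $2^t$ vertices with universally bounded degree and normalized second singular value at most $1/16$. One takes a fixed power of a Margulis graph and merges vertices in pairs if $t$ is odd.

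**Result 6** (Garcia and Stichtenoth, 1996; Shum et al., 2001). For square $q$ there are curves over $\mathbb F_q$ with genus $g\to\infty$ and at least $(\sqrt q-1-o(1))g$ rational points. Generator matrices of their one-point evaluation codes can be computed in polynomial time.
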